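\documentclass{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,hyperref}
\usepackage[ruled,noend,noline]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Speed with Relative Error: Sublinear-Time $k$-Correlation Clustering and One-Pass Algorithms for Complete $r$-CSPs over Disjoint Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yaroslavtsev (2014) approximated $n$-variable $r$-CSPs within additive error $\eps n^r$ in time $O(n/\eps^2)+2^{O(1/\eps^2)}$, and asked whether a streaming algorithm can be sublinear in both time and space. We answer this question. For a large class of problems we also replace the additive error by a factor $1+\eps$ on the number of \emph{violated} constraints. Our algorithms are randomized, and the arity $r$ and alphabet size $k$ are constants.

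For the minimization version of $k$-\textsc{Correlation Clustering} we find a $(1+\eps)$-approximation in time $O(n/\eps^2)+2^{O(1/\eps^2)}$ using adjacency queries. This improves the bound $n^2 2^{O(1/\eps^2)}$ of Karpinski and Schudy (STOC'09).

For complete instances of every $r$-CSP whose relations are pairwise disjoint, we find a $(1+\eps)$-approximation in one pass over a stream of insertions and deletions. For $\eps\ge n^{-1/2}$ the algorithm keeps $O(n/\eps^2+n\log n)$ words and spends time $O(n/\eps^2+n\log n)+2^{O(1/\eps^2)}$ after the pass. The same holds for constant-rank approximation of binary matrices and tensors. For arbitrary $r$-CSPs we get additive error $\eps n^r$ without the $n\log n$ terms.

Finally, for small $\eps\ge n^{-1/2}$ we show that outputting such a solution in one pass requires $\Omega(n/\eps^2)$ bits, already for dense \textsc{Max-Cut} and for two clusters. This closes the gap between $\Omega(n)$ and $O(n/\eps^2)$ in the work of Liu, Nguyen, Singer and Woodruff (2026).
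\end{abstract}

\section{Introduction}

Dense constraint satisfaction problems admit approximation schemes with additive error $\eps n^r$~\cite{AKK99,GGR98,FK99,VKKV05,MS08}. Yaroslavtsev~\cite{Yar14} gave a scheme that writes down the whole assignment in time $O(n/\eps^2)+2^{O(1/\eps^2)}$, although the input has size $n^r$. His motivating application was clustering, and he left open whether a streaming algorithm can combine sublinear time with sublinear space.

For clustering, an additive guarantee is weakest on the inputs of most interest, namely those that have a good clustering. If the best clustering disagrees with $n^{3/2}$ pairs, an error of $\eps n^2$ is far larger than the optimum, and it allows every cluster of size $o(n)$ to be lost. One wants a factor $1+\eps$ on the number of violated constraints instead. We show that this costs almost no additional time for $k$-\textsc{Correlation Clustering} and, in a stream, for a class of CSPs of every arity.

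\subsection{Previous work}

Table~\ref{table} compares our bounds with earlier ones.

\begin{table}[t]
\centering\small
\begin{tabular}{|l||l|l|l|}
\hline
 & Problem & Time & Access\\
\hline
\multicolumn{4}{|c|}{\bf Additive error $\eps n^r$}\\
\hline
\cite{Yar14} & $r$-CSP & $O(n/\eps^2)+2^{O(1/\eps^2)}$ & queries\\
\cite{LNSW26} & $r$-CSP & exponential in $n$ & one pass\\
This work & $r$-CSP & $O(n/\eps^2)+2^{O(1/\eps^2)}$ & one pass\\
\hline
\multicolumn{4}{|c|}{\bf Factor $1+\eps$ on violated constraints}\\
\hline
\cite{GG06} & $k$ clusters & $n^{O(1/\eps^2)}$ & whole input\\
\cite{KS09} & $k$ clusters & $n^2 2^{O(1/\eps^2)}$ & whole input\\
\cite{AK12} & $k$ clusters & polynomial for fixed $\eps$ & $o(n^2)$ queries\\
This work & $k$ clusters & $O(n/\eps^2)+2^{O(1/\eps^2)}$ & queries\\
\hline
\cite{KS09} & fragile dense $r$-CSP & $O(n^r)+2^{O(1/\eps^2)}$ & whole input\\
\cite{FGLPS20} & low-rank binary matrices & $n^2 2^{\tilde O(1/\eps^2)}$ & whole input\\
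This work & complete disjoint $r$-CSP, & $O(n/\eps^2+n\log n)+2^{O(1/\eps^2)}$ & one pass\\
 & low-rank binary tensors & & \\
\hline
\end{tabular}
\caption{Arity, alphabet size and rank are constants. For one-pass algorithms the table gives the time spent after the pass.}
\label{table}
\end{table}

\paragraph{Additive error.}
The algorithm of~\cite{Yar14} speeds up the greedy algorithm of Mathieu and Schudy~\cite{MS08} by sampling. Recently Bender and Krauthgamer~\cite{BK26} and Bei and Wu~\cite{BW26} showed that $O(1/\eps^2)$ random variables suffice to estimate the optimum of \textsc{Max-Cut} and of dense CSPs, respectively.

\paragraph{Relative error.}
Giotis and Guruswami~\cite{GG06} gave the first approximation scheme for minimizing disagreements with $k$ clusters. Karpinski and Schudy~\cite{KS09} made its running time linear in the input size. They did the same for \emph{fragile} dense CSPs, in which changing one variable breaks every satisfied constraint that contains it. That class is incomparable with ours. Ailon and Karnin~\cite{AK12} obtained a polynomial-time scheme for $k$ clusters with a sublinear number of queries.

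\paragraph{Low-rank approximation.}
Ban et al.~\cite{BBBKLW19} and Fomin et al.~\cite{FGLPS20} gave schemes for approximating a binary matrix by one of constant rank, in time almost linear and linear in the number of entries. Sketches for constrained low-rank approximation of real matrices were developed in~\cite{CEMMP15}.

\subsection{Related work in streaming algorithms}

Liu, Nguyen, Singer and Woodruff~\cite{LNSW26} showed that $O(n/\eps^2)$ bits suffice to output a near-optimal solution of a dense CSP in one pass. Their sketch is decoded by scoring all assignments, and their lower bound for dense \textsc{Max-Cut} is $\Omega(n)$. For minimizing disagreements, Ahn et al.~\cite{ACGMW15} gave a one-pass scheme for two clusters and a multi-pass scheme for $k$ clusters. Assadi, Khanna and Putterman~\cite{AKP25} transfer offline guarantees for correlation clustering to one pass, with polynomial decoding time. Bhattacharya et al.~\cite{BGJK19} gave a four-pass scheme for binary low-rank approximation of matrices.

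\subsection{Our results and techniques}

All hidden constants may depend on $r$ and $k$, and we do not optimize this dependence. Words have $O(\log n)$ bits and arithmetic on them takes unit time. All algorithms succeed with probability at least $2/3$.

In $k$-\textsc{Correlation Clustering} every pair of vertices is positive or negative. The goal is to form at most $k$ clusters so as to minimize the number of \emph{disagreements}, which are positive pairs that are separated and negative pairs that are not.

\begin{theorem}\label{thm:cc}
For fixed $k$ and $0<\eps\le1/2$, a $(1+\eps)$-approximate solution to $k$-\textsc{Correlation Clustering} can be found in time $O(n/\eps^2)+2^{O(1/\eps^2)}$, given query access to the signs of the pairs.
\end{theorem}

An instance of an $r$-CSP places at most one constraint on each ordered $r$-tuple of distinct variables. The constraints come from a fixed set $\Gamma$ of relations on $[k]$. The instance is \emph{complete} if every such tuple has a constraint, and $\Gamma$ is \emph{disjoint} if its relations are pairwise disjoint subsets of $[k]^r$. Examples are $\{=,\ne\}$ (clustering), $\{<,=,>\}$ (ranking into $k$ tiers) and the equations $x_1+\dots+x_r\equiv j \pmod k$. If $\Gamma$ is closed under permuting coordinates, an instance on unordered $r$-sets is handled by listing each constraint in all $r!$ orders.

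\begin{theorem}\label{thm:stream}
Fix $r,k\ge2$ and let $n^{-1/2}\le\eps\le1/2$. Suppose that an $r$-CSP instance is given by a stream of insertions and deletions of constraints. There are one-pass algorithms that keep $O(n\mu)$ words, spend time $O(\mu)$ per update and $O(n\mu)+2^{O(1/\eps^2)}$ after the pass, and output the following.
\begin{enumerate}
\item[(i)] For every instance, with $\mu=1/\eps^2$: an assignment within $\eps n^r$ of the optimum.
\item[(ii)] For complete instances over a disjoint $\Gamma$, with $\mu=1/\eps^2+\log n$: an assignment that violates at most $1+\eps$ times the minimum number of constraints.
\end{enumerate}
\end{theorem}

The space bound refers to the pass; the work space used afterwards is bounded by the running time. Part (i) answers the question of~\cite{Yar14}. Part (ii) is our main result, and we know of no earlier approximation scheme for all disjoint $\Gamma$, even offline. It follows from Theorem~\ref{thm:fit}, which also covers low-rank approximation.

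Neither hypothesis of (ii) can be dropped unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Incomplete instances include \textsc{Min-UnCut} on arbitrary graphs, and an always-true relation simulates a missing constraint. The stream cannot in general be replaced by few queries either. A binary tensor with a single nonzero entry has rank one, and any finite approximation ratio requires finding that entry.

The next theorem shows that the space in Theorem~\ref{thm:stream} is optimal up to logarithmic factors, and that the upper bound of~\cite{LNSW26} is optimal up to a constant.

\begin{theorem}\label{thm:lb}
There is $\eps_0>0$ such that for $n^{-1/2}\le\eps\le\eps_0$ every one-pass algorithm that outputs a solution with additive error $\eps n^2$ for \textsc{Max-Cut} or for $2$-\textsc{Correlation Clustering} uses $\Omega(n/\eps^2)$ bits. This holds without deletions, and for \textsc{Max-Cut} on simple graphs with $\Omega(n^2)$ edges.
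\end{theorem}

Both algorithms rest on one improvement step. Given any solution $y$, it finds a solution of cost at most $\OPT+\eps\cdot\mathrm{cost}(y)$. We subtract from the input the instance that $y$ satisfies perfectly, and summarize each variable's share of the difference by a \emph{fingerprint} of $O(1/\eps^2)$ numbers. Suppose that two assignments split the classes of $y$ into pieces with the same sizes and nearly the same sums of fingerprints. We show that if one of them is near-optimal, then so is the other. The error caused by a piece scales with the square root of its size, so small pieces are treated as accurately as large ones, and we never need to sample from them. Randomized rounding leaves only $2^{O(1/\eps^2)}\log n$ distinct fingerprints. The exhaustive search works with these instead of the variables, which is why the exponential term in the running time is additive.

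Several ingredients come from earlier work. Enumerating linear statistics on a grid and realizing them by a linear program goes back to~\cite{AKK99,FK99,VKKV05}. Symmetrization and contraction are used to match linear statistics in~\cite{BK26}. Repeatedly estimating costs relative to the current solution is the method of Ailon, Begleiter and Ezra~\cite{ABE14}, and spending a fresh sketch on each adaptive round is the method of~\cite{AGM12}. Freezing the vertices whose cluster is clear follows~\cite{KS09}.

\section{Correlation Clustering}\label{sec:cc}

We start with Algorithm~\ref{alg:cc}, which needs only one improvement step. Its notation and the procedure \textsc{Candidates} are introduced below for general $r$, since Section~\ref{sec:stream} uses them too.

\begin{algorithm}[ht]
\caption{Clustering with relative error.}\label{alg:cc}
\SetKwInOut{Input}{input}
\Input{Signs of pairs, parameters $m=\Theta(1/\eps^2)$ and $\tau=O(1)$.}
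\DontPrintSemicolon
\nl Set $Z=V$. Repeat $\tau$ times, or until $Z$ is empty: pick $u\in Z$ uniformly, and remove from $Z$ the cluster formed by $u$ and its positive neighbors in $Z$\;
\nl Let $y$ consist of these clusters and of $Z$, if nonempty. Let $R=A-T(y)$\;
\nl \For{each family $\mathcal B=\{Q_1,\dots,Q_j\}$ of $0\le j\le k$ clusters of $y$}{
\nl \emph{Freeze} $v\in Q_a$ if, for every $Q\in\mathcal B$, at most $m/10$ of $m$ independent uniform $u\in Q$ have $R_{vu}\ne0$. Such a vertex gets the domain $\{a\}$, and all others get $[k]$\;
\nl Form a partition $\mathcal P$ by splitting each cluster of $y$ into frozen and unfrozen vertices\;
\nl Draw $m$ independent columns of a matrix $Y$: pick $P\in\mathcal P$ and then $u\in P$ uniformly, and take $\lceil\sqrt{|P|}\rceil$ times column $u$ of $R$\;
\nl Run \textsc{Candidates}$(\mathcal P,Y)$\;}
\nl For each candidate $x$, estimate $L(x)-L(y)$ by sampling pairs on which $T(x)$ and $T(y)$ differ. Output the candidate with the smallest estimate\;
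\end{algorithm}

\begin{definition}[Fitting problem]
Fix constants $r,k,s$ and a \emph{template} $T:[k]^r\to\{0,1\}^s$. Every variable in $V=[n]$ has a known nonempty domain contained in $[k]$. A \emph{labelling} is a map $x:V\to[k]$, and an \emph{assignment} is a labelling that respects the domains. Let $E$ be the set of ordered $r$-tuples of distinct variables, and let $T(x)$ be the array $e\mapsto T(x_{e_1},\dots,x_{e_r})$ on $E$. Given $A:E\to\{0,1\}^s$, the goal is to find an assignment minimizing
\[L(x)=\|A-T(x)\|^2.\]
\end{definition}

Norms of vectors and arrays are Euclidean, and arrays are extended by zero to $V^r$. We write $\OPT$ for the minimum and $x^*$ for a fixed minimizer. Let $D(x,y)$ be the number of tuples on which $T(x)$ and $T(y)$ differ. It satisfies the triangle inequality, and
\begin{equation}\label{eq:D}
D(x,y)\le L(x)+L(y),\qquad |L(x)-L(y)|\le sD(x,y).
\end{equation}
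For clustering we take $r=2$ and $s=1$. The template $T(a,b)$ indicates that $a=b$, and $A$ indicates the positive pairs, so $L$ is twice the number of disagreements. Here $L$ and $D$ make sense for any number of clusters. We treat the clusters of $y$ as having additional labels that lie in no domain.

Fix a labelling $y$, an integer $m$ with $r\le m=O(n)$, and a partition $\mathcal P$ of $V$ into $O(1)$ nonempty parts, on each of which both $y$ and the domain are constant.

\begin{definition}[Profiles and patterns]
A \emph{type} is a pair $c=(P,a)\in\mathcal P\times[k]$. For an assignment $x$ let $V_c(x)=\{v\in P:x_v=a\}$. The sizes $n_c=|V_c(x)|$ form the \emph{profile} of $x$. A \emph{pattern} is a sequence $p=(p_1,\dots,p_r)$ of types, and $\vol(p)=|E\cap\prod_iV_{p_i}(x)|$. The pattern is \emph{active} if $\vol(p)>0$ and $T(x)\ne T(y)$ on its tuples.
\end{definition}

Volumes and activity depend only on the profile, and the volumes of the active patterns add up to $D(x,y)$. For assignments $x,x'$ put $z_c=\one_{V_c(x)}-\one_{V_c(x')}$. Let $R=A-T(y)$, and for $t\in[s]$ let $R^t$ be the $r$-linear form on $\mathbb R^V$ given by the $t$-th coordinate of $R$.

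\begin{lemma}\label{lem:hybrid}
If $x$ and $x'$ have the same profile, then $L(x')-L(x)$ is a sum of $O(1)$ terms
\[\pm2R^t(\one_{S_1},\dots,\one_{S_{i-1}},z_{p_i},\one_{S_{i+1}},\dots,\one_{S_r}),\]
where $p$ is active and each $S_j$ is $V_{p_j}(x)$ or $V_{p_j}(x')$.
\end{lemma}
\begin{proof}
We have $L(x)=\|R\|^2+\|T(x)-T(y)\|^2-2\langle R,T(x)-T(y)\rangle$. On the tuples of a pattern, $T(x)-T(y)$ is a vector in $\{0,\pm1\}^s$ determined by the pattern. So the first two terms depend only on the profile. The inner product is a signed sum of values $R^t(\one_{V_{p_1}(x)},\dots,\one_{V_{p_r}(x)})$ with $p$ active. Now replace $x$ by $x'$ in one argument at a time.
\end{proof}

Call a number \emph{short} if it equals $i2^j$ for integers $0\le i\le2m$ and $j\ge0$. An assignment and its profile are \emph{round} if in every part all but at most one of the sizes $n_c$ are short. There are $(m\log n)^{O(1)}$ round profiles. The next two lemmas are proved in Appendix~\ref{app:omitted}.

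\begin{lemma}\label{lem:round}
For every assignment $x$ there is a round assignment $\bar x$ with $D(x,\bar x)=O(D(x,y)/m)$.
\end{lemma}

\begin{lemma}\label{lem:cand}
There is a randomized procedure \textsc{Candidates}$(\mathcal P,Y)$ that takes $Y\in\mathbb Z^{n\times m}$ with entries bounded by $n^{O(1)}$ and runs in time $O(nm)+2^{O(m)}$. It returns an ordering of $V$ in which every part is an interval, and a list of $2^{O(m)}\log^{O(1)}n$ assignments. Each assignment is described by $2^{O(m)}\log n$ intervals on which it is constant.

Suppose that the columns of $Y$ are independent copies of a random vector $\xi$ with $\E\|\xi\|^2\le\rho^2$. Then for every fixed round $x$, with probability at least $0.9$ the list contains an $x'$ with the profile of $x$ such that
\[\E_\xi|\langle\xi,z_c\rangle|=O\big(\rho\sqrt{n_c/m}\big)\quad\text{for every type }c.\]
The expectation is over a fresh copy of $\xi$.
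\end{lemma}

The rows of $Y$ are the fingerprints. In running times we use that $2^{O(m)}\log^{O(1)}n\le2^{O(m)}+O(n)$, which follows from $ab\le a^2+b^2$.

We now analyze Algorithm~\ref{alg:cc}. In the rest of this section $\OPT$ and $x^*$ refer to the original clustering problem, before any vertex is frozen.

\begin{lemma}\label{lem:pivot}
If $\tau$ is a large enough constant, then $L(y)=O(\OPT)$ with probability at least $0.98$.
\end{lemma}
\begin{proof}
Continuing line 1 until $Z$ is empty gives the pivot clustering $y^\infty$, for which $\E L(y^\infty)\le3\OPT$ by~\cite{ACN08}. So with probability at least $0.99$ we have $L(y^\infty)\le300\OPT$, and hence $D(y^\infty,x^*)\le301\OPT$.

Let $\lambda=50k^2\sqrt{\OPT}$ and consider a step with $|Z|>\lambda$. At least $|Z|^2/k$ pairs in $Z\times Z$ have equal labels in $x^*$. Hence at least $|Z|^2/k-\OPT\ge|Z|^2/(2k)$ pairs are positive or diagonal. The new cluster therefore has expected size at least $|Z|/(2k)$, and its size exceeds $\lambda/(4k)$ with probability at least $1/(4k)$. For large $\tau$, with probability at least $0.99$, either line 1 ends with $|Z|\le\lambda$ or it forms $k+1$ clusters of size more than $\lambda/(4k)$.

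In the second case two of these clusters have the same most frequent label in $x^*$. Then $D(y^\infty,x^*)>2(\lambda/(4k^2))^2\ge301\OPT$, a contradiction. In the first case $L(y)\le L(y^\infty)+\lambda^2=O(\OPT)$.
\end{proof}

\begin{lemma}\label{lem:freeze}
Fix $y$ and let $\Delta=L(y)+\OPT$. For some family $\mathcal B$ the following holds with probability at least $0.98$. The set $U$ of unfrozen vertices has size $O(\sqrt\Delta)$, and some assignment $x^\circ$ that respects the new domains has $L(x^\circ)\le\OPT+O(e^{-m/50}\Delta)$.
\end{lemma}
\begin{proof}
If $\Delta=0$, take all clusters of $y$. There are at most $k$ of them, and every vertex is frozen. So assume $\Delta\ge1$, and let $K=100k(\tau+1)$. Start with all clusters in $\mathcal B$, and let $\nu$ denote the total size of the clusters outside $\mathcal B$. While some $Q\in\mathcal B$ has $|Q|\le K(\nu+\sqrt\Delta)$, remove it. After at most $\tau+1$ steps we have $\nu=O(\sqrt\Delta)$, and $|Q|>K(\nu+\sqrt\Delta)$ for all $Q\in\mathcal B$.

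For $Q\in\mathcal B$ let $N_Q$ be a cluster of $x^*$ with $|Q\cap N_Q|\ge|Q|/k$. Every pair between $Q\cap N_Q$ and $Q\triangle N_Q$ counts towards $D(x^*,y)\le\Delta$, so
\begin{equation}\label{eq:sym}
|Q\triangle N_Q|\le\frac{k\Delta}{|Q|}\le\frac{\sqrt\Delta}{100(\tau+1)}\le\frac{|Q|}{100}.
\end{equation}
Thus the clusters $N_Q$ are distinct and $|\mathcal B|\le k$. Rename the labels of $x^*$ so that $N_{Q_a}$ has label $a$. The remaining clusters of $x^*$ have total size at most $\nu+\sqrt\Delta$.

Let $\beta(v,Q')$ be the fraction of $u\in Q'$ with $R_{vu}\ne0$. By Markov's inequality, a vertex $v$ of a cluster in $\mathcal B$ stays unfrozen with probability at most $10\sum_{Q'\in\mathcal B}\beta(v,Q')$. Since $\sum_v\beta(v,Q')\le\Delta/|Q'|\le\sqrt\Delta$, we get $\E|U|=O(\sqrt\Delta)$.

By optimality, $x^*$ places each $v$ in a cluster $S$ that maximizes $g(v,S)=\sum_{u\in S\setminus\{v\}}(2A_{vu}-1)$. Suppose that $v\in Q\in\mathcal B$ and $\beta(v,Q')\le1/5$ for all $Q'\in\mathcal B$. By~\eqref{eq:sym}, $g(v,N_Q)\ge0.59|Q|-1>|Q|/2$, while $g(v,N_{Q'})<0$ for $Q'\ne Q$. Every other cluster $S$ of $x^*$ has $g(v,S)\le\nu+\sqrt\Delta<|Q|/2$. Hence $v\in N_Q$. By Hoeffding's inequality, a vertex of $Q\setminus N_Q$ is therefore frozen with probability at most $e^{-m/50}$.

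Obtain $x^\circ$ from $x^*$ by moving each frozen vertex of $Q\setminus N_Q$ to $N_Q$. A moved vertex contributes to $D(x^*,x^\circ)$ at most twice the sum of the sizes of its old and new clusters. We bound these sizes summed over \emph{all} vertices of the sets $Q\setminus N_Q$. A new cluster has size at most $2|Q|$, which gives $O(\Delta)$ in total by~\eqref{eq:sym}. If the old cluster is $N_{Q'}$, then it has size at most $2|Q'|$ and the vertex lies in $N_{Q'}\setminus Q'$, which again gives $O(\Delta)$. The other old clusters give at most $(\nu+\sqrt\Delta)^2$. So $\E D(x^*,x^\circ)=O(e^{-m/50}\Delta)$. Two applications of Markov's inequality and~\eqref{eq:D} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cc}]
If $\eps<n^{-1/2}$, exhaustive search is fast enough. Otherwise run Algorithm~\ref{alg:cc}, and condition on the events of Lemmas~\ref{lem:pivot} and~\ref{lem:freeze}, so that $\Delta=O(\OPT)$. Lemma~\ref{lem:round} applied to $x^\circ$ gives a round $x$ with $L(x)\le\OPT+O(\Delta/m)$ and $D(x,y)=O(\Delta)$.

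A column $\xi$ of $Y$ satisfies $\E\|\xi\|^2\le4\|R\|^2\le4\Delta$. The matrix $R$ is symmetric, and for $S\subseteq P\in\mathcal P$ and any $z$,
\[|R(z,\one_S)|\le\sum_{u\in P}|(Rz)_u|\le|\mathcal P|\sqrt{|P|}\;\E|\langle\xi,z\rangle|.\]
Let $x'$ be the candidate given by Lemma~\ref{lem:cand}. A term of Lemma~\ref{lem:hybrid} involves $z_c$ and a set $S\subseteq P$, so it is $O(\sqrt{n_c|P|\Delta/m})$. There are three cases.
\begin{enumerate}
\item The part of $c$ is frozen. Then $z_c=0$.
\item The part of $c$ and $P$ are both unfrozen. Then $n_c|P|\le|U|^2=O(\Delta)$.
\item Only $P$ is frozen. Then $S=P$, and $n_c|P|$ is the volume of an active pattern, which is $O(\Delta)$.
\end{enumerate}
Hence $L(x')\le\OPT+O(\Delta/\sqrt m)$.

For any candidate $x''$, the difference $L(x'')-L(y)$ is a sum of $D(x'',y)$ terms $\pm1$, one for each pair in an active pattern. The interval description lets us count and sample these pairs in time $2^{O(m)}\log^{O(1)}n$. Let $J$ be the total number of candidates. With $O(m\log(2J))$ samples for each, with probability at least $0.99$ every estimate has error at most $D(x'',y)/\sqrt m\le(L(x'')+\Delta)/\sqrt m$. The output $\hat x$ then satisfies
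\[L(\hat x)-\frac{L(\hat x)+\Delta}{\sqrt m}\le L(x')+\frac{L(x')+\Delta}{\sqrt m}.\]
Thus $L(\hat x)\le(1+O(1/\sqrt m))\OPT\le(1+\eps)\OPT$. The total failure probability is at most $0.15$. There are $O(1)$ families $\mathcal B$, and each costs time $O(nm)+2^{O(m)}$.
\end{proof}

\section{Streaming algorithm for $r$-CSPs}\label{sec:stream}

Now $A$ starts at zero, and each update adds $1$ or $-1$ to one of its bits.

\begin{theorem}\label{thm:fit}
Fix a template and let $n^{-1/2}\le\eps\le1/2$. With $\mu=1/\eps^2+\log n$, Algorithm~\ref{alg:stream} keeps $O(n\mu)$ words, spends time $O(\mu)$ per update and $O(n\mu)+2^{O(1/\eps^2)}$ after the pass, and outputs an assignment with $L\le(1+\eps)\OPT$. Its last round alone meets these resource bounds with $\mu=1/\eps^2$ and achieves $L\le\OPT+\eps n^r$.
\end{theorem}

For example, if $T$ is the adjacency matrix of a fixed graph $H$, possibly with loops, the problem is to edit a graph into a blow-up of $H$. To approximate a binary tensor of order $r$ by one of constant rank $q$, use one variable for each index of each mode. Its label consists of its mode and a vector in $\{0,1\}^q$. If the modes are $1,\dots,r$ in this order, the template multiplies the $r$ vectors coordinatewise and adds the $q$ products, over $\mathbb F_2$ or the Boolean semiring. Otherwise it is zero. In both examples the stream only needs to list the nonzero entries.

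\begin{algorithm}[ht]
\caption{One-pass fitting.}\label{alg:stream}
\SetKwInOut{Input}{input}
\Input{A stream of updates to $A$, parameter $\eps$.}
\DontPrintSemicolon
\nl Let $\ell=\lceil\log_2(1000sn^r)\rceil$. Rounds $1,\dots,\ell$ use a large constant $m$, and round $\ell+1$ uses $m=\Theta(1/\eps^2)$\;
\nl During the pass maintain, independently for each round, $\mathbf A\Omega$ for a matrix $\Omega$ of $m$ independent probes, and $Km$ independent norm sketches of $A$\;
\nl After the pass let $y$ be any assignment\;
\nl \For{each round}{
\nl Let $\mathcal P$ group the variables by their domain and their label in $y$\;
\nl Compute $Y=\mathbf R\Omega$ for $R=A-T(y)$, and run \textsc{Candidates}$(\mathcal P,Y)$\;
\nl Add $y$ to the list. Estimate $L(x)$ for each listed $x$ by the median of $\|\Phi A-\Phi T(x)\|^2$ over the norm sketches $\Phi$\;
\nl Replace $y$ by the listed assignment with the smallest estimate\;}
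\nl Output $y$\;
\end{algorithm}

Here $K$ is a large constant, and the two sketches are defined as follows. A \emph{product sign vector} with $d$ factors is $\omega=\sigma_1\otimes\dots\otimes\sigma_d$, where the $\sigma_i$ are independent and each has $4$-wise independent uniform $\pm1$ entries~\cite{BCLMO10}. For every $w$,
\begin{equation}\label{eq:mom}
\E\langle w,\omega\rangle^2=\|w\|^2,\qquad\E\langle w,\omega\rangle^4\le3^d\|w\|^4,\qquad\E|\langle w,\omega\rangle|\ge3^{-d/2}\|w\|.
\end{equation}
The second bound follows by induction from $\E_\sigma(\sum_u\sigma(u)Z_u)^4\le3(\sum_uZ_u^2)^2$ and the triangle inequality in $L^2$. The third follows from the first two by H\"older's inequality.

For an array $B:E\to\mathbb R^s$, let $\mathbf B$ be the matrix with rows $v\in V$ and columns $(i,t,u)\in[r]\times[s]\times V^{r-1}$. Its entry is the $t$-th coordinate of $B$ at the tuple obtained by inserting $v$ into $u$ at position $i$. Thus $\|\mathbf B\|_F^2=r\|B\|^2$. A \emph{probe} is a product sign vector indexed by these columns, with one factor for $(i,t)$ and one for each entry of $u$.

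A \emph{norm sketch} $\Phi$ is the tensor sketch of~\cite{Pag13,ANW14}. It has $b$ buckets, where $b$ is the least power of two with $b\ge16\cdot3^{r+1}(m+\log^2n)$. It multiplies the entries of $B$, indexed by $(t,e)$, by a product sign vector with $r+1$ factors. It then adds entry $(t,e)$ to bucket $h_0(t)+\sum_ih_i(e_i)\bmod b$, where the $h_i$ are independent and each is uniform and pairwise independent. Two distinct entries collide with probability $1/b$, and every product of signs has expectation $0$ or $1$. Expanding the square and applying~\eqref{eq:mom} to the absolute values of the entries gives
\begin{equation}\label{eq:var}
\E\big(\|\Phi B\|^2-\|B\|^2\big)^2\le3^{r+1}\|B\|^4/b.
\end{equation}

The next three lemmas concern one round. We condition on the earlier rounds, so $y$ is fixed and independent of the sketches of this round.

\begin{lemma}\label{lem:improve}
With probability at least $0.9$ the list contains an $x'$ with $L(x')\le\OPT+O(L(y)/\sqrt m)$.
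\end{lemma}
\begin{proof}
By~\eqref{eq:D}, $D(x^*,y)\le2L(y)$. So Lemma~\ref{lem:round} gives a round $x$ with $L(x)\le\OPT+O(L(y)/m)$ and $D(x,y)=O(L(y))$. The columns of $Y$ are copies of $\xi=\mathbf R\omega$. By~\eqref{eq:mom}, $\E\|\xi\|^2=rL(y)$ and $\|\mathbf R^{\top}z\|\le3^{r/2}\E|\langle\xi,z\rangle|$ for every $z$. Hence the candidate $x'$ of Lemma~\ref{lem:cand} satisfies
\[\|\mathbf R^{\top}z_c\|=O\big(\sqrt{n_cL(y)/m}\big)\quad\text{for all }c.\]
A term of Lemma~\ref{lem:hybrid} is $\pm2$ times the inner product of $\mathbf R^{\top}z_{p_i}$ with a $0/1$ vector that has $\prod_{j\ne i}n_{p_j}$ ones. By Cauchy--Schwarz it is $O\big((L(y)\prod_jn_{p_j}/m)^{1/2}\big)$.

For integers $0\le j<\min(N,r)$ we have $N-j\ge N/r$. Since $p$ is active, it follows that $\prod_jn_{p_j}\le r^r\vol(p)\le r^rD(x,y)=O(L(y))$. So every term is $O(L(y)/\sqrt m)$.
\end{proof}

\begin{lemma}\label{lem:estimate}
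If $K$ is large enough, then with probability at least $1-0.01/(\ell+1)$ all estimates of the round are within a factor $1\pm m^{-1/2}$ of the true values.
\end{lemma}
\begin{proof}
The list is independent of the norm sketches. By~\eqref{eq:var}, one sketch fails on a given assignment with probability at most $\phi=\frac1{16}(1+\log^2n/m)^{-1}$. The median fails with probability at most $2^{Km}\phi^{Km/2}\le2^{-Km}(\log n)^{-K}$, because $(1+\log^2n/m)^m\ge\log^2n$. The list has $2^{O(m)}\log^{O(1)}n$ members and $\ell=O(\log n)$, so a union bound applies.
\end{proof}

\begin{lemma}\label{lem:time}
A round needs $O(nm)$ words, time $O(m)$ per update, and time $O(nm)+2^{O(m)}$ after the pass.
\end{lemma}
\begin{proof}
There are $nm+Kmb=O(nm)$ counters, since $m=O(n)$. There are $O(m)$ hash functions, each a polynomial of constant degree over a finite field. An update changes $rm+Km$ counters.

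Let $\phi_1,\dots,\phi_d$ be functions from $V$ to a commutative ring, with $d\le r$. Consider the sum of $\prod_i\phi_i(u_i)$ over all tuples of distinct variables with prescribed labels in $x$. By inclusion--exclusion over the positions that coincide, it is a fixed polynomial in the sums
\begin{equation}\label{eq:power}
\sum_{v:\,x_v=a}\ \prod_{i\in I}\phi_i(v)\qquad(a\in[k],\ \emptyset\ne I\subseteq[d]).
\end{equation}
To obtain $Y$ from $\mathbf A\Omega$ we must apply each probe to $T(y)$. Take $x=y$, let the $\phi_i$ be the factors of the probe, and compute~\eqref{eq:power} in time $O(n)$. Row $v$ needs the same sums with the term of $v$ removed, so it takes constant time. This gives $Y$ in time $O(nm)$.

For a norm sketch, identify the vector of buckets with an element of $\mathbb Z[\zeta]/(\zeta^b-1)$, and take $\phi_i(v)=\sigma_i(v)\zeta^{h_i(v)}$. For every $I$, store the prefix sums of $\prod_{i\in I}\phi_i(v)$ at every $b$-th position of the ordering returned by \textsc{Candidates}. This takes time $O(n+b)$ per sketch. The sum over any interval is then available in time $O(b)$. So~\eqref{eq:power} and $\Phi T(x)$ can be computed for all listed $x$ in time $2^{O(m)}\log^{O(1)}n$. Only the selected assignment is written out in full.
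\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
The resource bounds follow from Lemma~\ref{lem:time}. Let $y_j$ be the assignment after round $j$, and let $G_j$ be the event that all estimates up to that round are accurate. On $G_j$ we have $L(y_j)\le2L(y_{j-1})$, because $y_{j-1}$ is listed. If the event of Lemma~\ref{lem:improve} also holds, then, as $\OPT\le L(y_{j-1})$,
\begin{equation}\label{eq:step}
L(y_j)\le\OPT+O\big(L(y_{j-1})/\sqrt m\big).
\end{equation}
Choose the constant $m$ of the first $\ell$ rounds so that the last term is at most $L(y_{j-1})/4$. Then
\[\E[L(y_j)\one_{G_j}]\le\OPT+(1/4+0.1\cdot2)\,\E[L(y_{j-1})\one_{G_{j-1}}].\]
Since $L(y_0)\le sn^r$, we obtain $\E[L(y_\ell)\one_{G_\ell}]\le2\OPT+0.001$. The values of $L$ are integers. So by Markov's inequality and Lemma~\ref{lem:estimate}, with probability at least $0.98$ both $G_{\ell+1}$ and $L(y_\ell)\le200\OPT$ hold. Now~\eqref{eq:step} for the last round gives $L(y_{\ell+1})\le(1+\eps)\OPT$, with total probability at least $0.88$. If the last round is run alone, then~\eqref{eq:step} and $L(y_0)\le sn^r$ give the additive bound.
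\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
For (i), let $s=k^r$ and let $T(a)$ be the unit vector indexed by $a\in[k]^r$. Let $A_e$ be the indicator vector of the relation on $e$, or zero if there is none. Then $L(x)$ equals $\sum_e(\|A_e\|^2+1)$ minus twice the number of satisfied constraints.

For (ii), let $s=|\Gamma|+1$. Let $T(a)$ be the unit vector indexed by the unique relation that contains $a$, or the extra unit vector if no relation does. Let $A_e$ be the unit vector indexed by the relation on $e$. Then $L(x)$ is twice the number of violated constraints.

In both cases inserting or deleting a constraint makes $O(1)$ updates to $A$, and Theorem~\ref{thm:fit} applies.
\end{proof}

\section{Conclusion}

The sketches of Algorithm~\ref{alg:stream} are linear. If the constraints are spread over many machines that share the hash functions, each machine can sketch its own constraints, and the solution is decoded from the sum of the sketches.

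Our bounds are for constant $r$ and $k$, and the best dependence on $k$ remains open. We also do not know whether the $n\log n$ term in Theorem~\ref{thm:stream}(ii) is needed, or whether that theorem extends to the fragile dense instances of~\cite{KS09}.

\appendix

\section{Lower bound}

As in the query lower bound of~\cite{Yar14}, we attach test vertices to a planted complete bipartite graph. As in the bound of~\cite{LNSW26} for sparse graphs, the end of the stream decides which cut is planted. We use Talagrand's inequality~\cite{Tal88}: a convex $\Lambda$-Lipschitz function of a uniform sign vector exceeds its median by $u$ or more with probability at most $4e^{-u^2/(16\Lambda^2)}$.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Taking $\eps_0$ small makes $n$ large. Let $d=\lfloor(400\eps)^{-2}\rfloor\ge1$ and $g=\lfloor0.45n/d\rfloor$. The set $W$ of \emph{anchors} consists of groups $W_{j,\varsigma}$ of size $g$, for $j\in[d]$ and $\varsigma=\pm1$. The other $N=n-2dg$ vertices are \emph{tests}. Since $d\le n/160000$, we have $0.1n\le N\le0.12n\le|W|/4$ and $g\ge0.44n/d$.

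Draw $a_1,\dots,a_N,b\in\{\pm1\}^d$ uniformly and independently. For $w\in W_{j,\varsigma}$ put $\beta(w)=\varsigma b_j$, and give the pair formed by test $i$ and $w$ the sign $\varsigma a_{ij}$. A pair of anchors $w,w'$ gets the sign $\beta(w)\beta(w')$. For \textsc{Max-Cut} the edges are the negative pairs among these. For clustering we also give the pairs of tests fixed signs $\chi_{ii'}$ such that $|\sum_{i<i'}\chi_{ii'}x_ix_{i'}|\le N^{3/2}$ for all $x\in\{\pm1\}^N$. Such signs exist by Hoeffding's inequality and a union bound. The pairs of anchors come last in the stream.

Write the output as $x\in\{\pm1\}^n$. After a global sign change it differs from $\beta$ on $f\le|W|/2$ anchors. For clustering this creates $f(|W|-f)\ge f|W|/4$ disagreements inside $W$. For \textsc{Max-Cut}, let $f_1$ and $f_2$ of these anchors lie on the two sides of $\beta$. Then $f|W|/2-2f_1f_2\ge f|W|/4$ edges inside $W$ are uncut. Resetting the anchors to $\beta$ removes this loss and affects at most $fN\le f|W|/4$ other pairs. So we may assume that $x=\beta$ on $W$.

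Let $X=\sum_ix_i\langle a_i,b\rangle$, summing over the tests. Up to terms independent of $x$, the cut has size $gX/2$ and the number of agreements is $gX\pm N^{3/2}/2$. Since $N^{3/2}\le\eps n^2$, in both problems a successful output has
\[X\ge\sum_i|\langle a_i,b\rangle|-4\eps n^2/g\ge\sum_i|\langle a_i,b\rangle|-N\sqrt d/4.\]
The summands are independent, with mean at least $\sqrt{d/3}$ and variance at most $d$. By Chebyshev's inequality their sum is at least $N\sqrt d/2$ with probability $1-O(1/N)$. So $X\ge N\sqrt d/4$ with probability at least $0.6$, and we can fix the coins of the algorithm so that this remains true. For at least a fifth of the choices of $a=(a_i)$ the inequality then holds for at least half of the $b$, and hence $\E_b|X|\ge N\sqrt d/8$.

Let the algorithm use $B$ bits. Its state before the pairs of anchors arrive depends only on $a$. Each state determines a map $b\mapsto x(b)$, and hence a convex function
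\[F(a)=\E_b\Big|\sum_ix_i(b)\langle a_i,b\rangle\Big|\]
on $\mathbb R^{Nd}$. It is a seminorm with $F(a)\le\sum_i\|a_i\|\le\sqrt N\|a\|$, so it is $\sqrt N$-Lipschitz. For uniform signs $a$ its mean is at most $\sqrt{Nd}$, so its median is at most $2\sqrt{Nd}\le N\sqrt d/16$. Talagrand's inequality gives $\Pr[F(a)\ge N\sqrt d/8]\le4e^{-Nd/4096}$. A union bound over the states yields $2^B\cdot4e^{-Nd/4096}\ge1/5$. Therefore $B=\Omega(Nd)=\Omega(n/\eps^2)$.
\end{proof}

\section{Omitted proofs}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
In every part choose a type of maximum size and call it the \emph{main} type. For any other type $c$ let $g_c$ be the largest short number not exceeding $n_c$. If $n_c\le2m$ then $g_c=n_c$. Otherwise $m\le n_c/2^j<2m$ for some $j\ge1$, and so $n_c-g_c<2^j\le n_c/m$. Obtain $\bar x$ by moving a uniformly random set of $n_c-g_c$ variables from each such type to the main type of its part. Then $\bar x$ is a round assignment, and each variable moves with probability at most $1/m$.

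Below, patterns and volumes refer to $x$. Fix a pattern $p$ with $\vol(p)>0$ and a nonempty $I\subseteq[r]$. Let $p^I$ be obtained by replacing the types at the positions in $I$ by the main types of their parts. For a tuple of pattern $p$, the probability that exactly the positions in $I$ move is at most $1/m$. It is zero unless $n_{p_i}>2m\ge2r$ for all $i\in I$.

In the latter case $\vol(p^I)\ge2^{-r}\vol(p)$. Indeed, fill the positions outside $I$ first. Position $i\in I$ then has at most $n_{p_i}$ choices for $p$, and at least $n_{p_i}-r\ge n_{p_i}/2$ choices for $p^I$.

If the move changes the value of $T$ on the tuple, then the old or the new value differs from that of $T(y)$. So $p$ or $p^I$ is active, and in either case $\vol(p)\le2^rD(x,y)$. Summing over the $O(1)$ choices of $p$ and $I$ gives $\E D(x,\bar x)=O(D(x,y)/m)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cand}}

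We use three known results.

\paragraph{Symmetrization and contraction~\cite{LT91}.}
For independent copies $\xi_j$ of $\xi$ and independent uniform signs $\varsigma_j$,
\begin{equation}\label{eq:contr}
\E\sup_{\|z\|\le1}\Big(\E|\langle\xi,z\rangle|-\frac1m\sum_{j=1}^m|\langle\xi_j,z\rangle|\Big)\le\frac2m\,\E\Big\|\sum_{j=1}^m\varsigma_j\xi_j\Big\|.
\end{equation}

\paragraph{Lata{\l}a's inequality~\cite{Lat05}.}
A matrix $H$ with independent entries of mean zero satisfies
\[\E\|H\|_{\rm op}=O\Big(\max_v\big(\textstyle\sum_j\E H_{vj}^2\big)^{1/2}+\max_j\big(\sum_v\E H_{vj}^2\big)^{1/2}+\big(\sum_{v,j}\E H_{vj}^4\big)^{1/4}\Big).\]

\paragraph{Dependent rounding~\cite{GKPS06}.}
Weights in $[0,1]$ on the edges of a bipartite graph can be rounded to $\{0,1\}$ in randomized polynomial time with three properties. Expectations are preserved, every integer weighted degree is preserved exactly, and two edges with a common endpoint have nonpositive covariance.

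\begin{proof}
Let $F=\|Y\|_F$. We first show that for every fixed $Y$ and round $x$, with probability at least $0.98$ the list contains an $x'$ with the profile of $x$ and
\begin{equation}\label{eq:match}
\|Y^{\top}z_c\|=O\big(F\sqrt{n_c/m}\big)\quad\text{for all }c.
\end{equation}
If $F=0$ it suffices to list one assignment for each round profile, so assume $F>0$.

\textbf{Step 1: rounding the fingerprints.}
Call $v$ \emph{heavy} if its row has $\|Y_v\|^2>F^2/m$, and \emph{light} otherwise. Fewer than $m$ variables are heavy. Heavy rows and zero rows are left unchanged. For any other row let $\theta_v$ be the integer power of two with $\|Y_v\|/\sqrt m\le\theta_v<2\|Y_v\|/\sqrt m$. Round each of its entries to one of the two nearest multiples of $\theta_v$, independently and without bias. The resulting matrix $\tilde Y$ has $\|\tilde Y_v\|\le3\|Y_v\|$ for all $v$.

We have $m\theta_v^2\le4F^2/m$ and $\sum_v\theta_v^2\le4F^2/m$, and therefore $m\sum_v\theta_v^4\le(4F^2/m)^2$. By the inequalities of Lata{\l}a and Markov, with probability at least $0.99$,
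\begin{equation}\label{eq:op}
\|\tilde Y-Y\|_{\rm op}=O(F/\sqrt m).
\end{equation}

Divide $V$ into \emph{cells}. Each heavy variable forms its own cell, and light variables are grouped by their part, their value $\theta_v$ and their rounded row. The vector $\tilde Y_v/\theta_v$ is integral and has $\ell_1$ norm at most $2m$, so its unary encoding has $O(m)$ bits. There are $O(\log n)$ possible values of $\theta_v$. So there are $2^{O(m)}\log n$ cells, and inserting the encodings into tries finds them in time $O(nm)$. Order $V$ part by part, and cell by cell within a part. Write $\tilde Y_C$ for the common row of a cell $C$.

\textbf{Step 2: enumerating the sums.}
Try every round profile and every assignment of the heavy variables. There are $2^{O(m)}\log^{O(1)}n$ choices. For each, consider real variables $w_{C,c}\ge0$, one for every cell $C$ and every type $c=(P,a)$ with $C\subseteq P$ and $a$ in the domain of $P$. Require
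\[\sum_cw_{C,c}=|C|,\qquad\sum_Cw_{C,c}=n_c,\]
and fix the variables of heavy cells according to the chosen assignment. Put $u_c(w)=\sum_Cw_{C,c}\tilde Y_C\in\mathbb R^m$.

For each type with $n_c>0$, cover $\mathbb R^m$ by a grid of closed cubes whose side $\eta_c$ is the power of two in $[F\sqrt{n_c}/m,\,2F\sqrt{n_c}/m)$. We claim that $u_c(w)$ can lie in only $2^{O(m)}$ of these cubes. Spreading $w_{C,c}$ evenly over $C$ shows that $u_c(w)=\tilde Y^{\top}z$ for some $z\in[0,1]^V$ with sum $n_c$, so $\|z\|^2\le n_c$. Hence $u_c(w)$ lies in a fixed ellipsoid whose semi-axes satisfy
\[\sum_{j=1}^m\alpha_j^2=n_c\|\tilde Y\|_F^2\le9\eta_c^2m^2.\]
Every cube that meets it lies within distance $\eta_c\sqrt m$ of it. Comparing support functions, the cube lies in the ellipsoid with semi-axes $(2\alpha_j^2+2\eta_c^2m)^{1/2}$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. So by the AM--GM inequality the larger ellipsoid has volume at most
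\[(2\pi e/m)^{m/2}(20\eta_c^2m)^{m/2}=(40\pi e)^{m/2}\eta_c^m,\]
which proves the claim.

There are $O(1)$ types, so only $2^{O(m)}$ choices of one cube per type admit a feasible $w$. We list them by depth-first search, fixing the grid interval of one coordinate of one $u_c$ at a time. Two linear programs give the range of the next coordinate, so every node visited extends to a feasible leaf. At each leaf we compute one feasible $w$. All programs have bit size $2^{O(m)}\log^{O(1)}n$, and the whole step takes time of the same form.

\textbf{Step 3: rounding the solution.}
At each leaf, apply dependent rounding to the fractional parts of $w$, on the bipartite graph of cells and types. All weighted degrees are integers, so we obtain an integral $w'$ with the same row and column sums. Split each cell $C$ into intervals of lengths $w'_{C,c}$ and label them accordingly. This is the candidate $x'$ of the leaf, and $\tilde Y^{\top}\one_{V_c(x')}=u_c(w')$.

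Fix $c$ and let $\Sigma$ be the covariance matrix of $(w'_{C,c})_C$. Its off-diagonal entries are nonpositive and its rows sum to zero, so $\sum_{C'}|\Sigma_{CC'}|=2\Sigma_{CC}$. Also $\Sigma_{CC}\le w_{C,c}$, and $\Sigma_{CC}=0$ for heavy cells. Therefore
\[\E\|u_c(w')-u_c(w)\|^2\le\sum_{C,C'}|\Sigma_{CC'}|\frac{\|\tilde Y_C\|^2+\|\tilde Y_{C'}\|^2}2=2\sum_C\Sigma_{CC}\|\tilde Y_C\|^2\le\frac{18n_cF^2}m.\]

Now consider a leaf given by the profile of $x$, its labels on the heavy variables, and cubes containing the vectors $\tilde Y^{\top}\one_{V_c(x)}$. This leaf is feasible, because $x$ supplies a solution. Each cube has diameter $\eta_c\sqrt m\le2F\sqrt{n_c/m}$. So by Markov's inequality, with probability at least $0.99$ its candidate has $\|\tilde Y^{\top}z_c\|=O(F\sqrt{n_c/m})$ for all $c$. Together with~\eqref{eq:op} and $\|z_c\|^2\le2n_c$, this proves~\eqref{eq:match}.

\textbf{Step 4: random columns.}
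Let the columns of $Y$ be independent copies of $\xi$. Then $\E F^2\le m\rho^2$, and the right side of~\eqref{eq:contr} is at most $2\rho/\sqrt m$. The supremum in~\eqref{eq:contr} is nonnegative, so Markov's inequality applies to it. With probability at least $0.98$ we thus have $F\le10\rho\sqrt m$ and, simultaneously for all $z$,
\[\E_\xi|\langle\xi,z\rangle|\le\frac{\|Y^{\top}z\|_1}m+\frac{200\rho\|z\|}{\sqrt m}\le\frac{\|Y^{\top}z\|+200\rho\|z\|}{\sqrt m}.\]
For $z=z_c$ the right side is $O(\rho\sqrt{n_c/m})$ by~\eqref{eq:match}. The total failure probability is at most $0.04$.
\end{proof}

\end{document}
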